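# A Short Proof of the Large Sample Properties of Renewable Estimation in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Summary**. Luo and Song (2020) state that their renewable estimator is consistent, asymptotically normal and efficient, with no restriction linking the number of data batches to their sizes. This paper derives these properties from one telescoping sum and Hardy's inequality. Probability enters only through the law of large numbers, the central limit theorem and Markov's inequality. The argument is uniform over all divisions of the data into batches, so it covers a diverging number of batches, which the original induction does not reach. It also bounds the distance to the oracle maximum likelihood estimator. The published rate $1/N_b$ is recovered for a bounded number of batches. In general that rate is false, and we prove a corrected rate that cannot be improved.

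*Keywords*: Asymptotic efficiency; Hardy's inequality; Incremental inference; Online learning; Streaming data

## 1. Introduction

Suppose that data batches $D_1,\dots,D_b$ of sizes $n_1,\dots,n_b$ arrive in turn, and that each is discarded after use. Write $N_j=n_1+\dots+n_j$. In the linear model nothing is lost, because the score of a batch is an affine function of the parameter and its coefficients can be stored. In other generalized linear models (GLMs) the score is curved. The renewable estimator of Luo and Song (2020) in effect replaces each past score by a tangent. Do the errors of these replacements stay negligible, however many are made?

The main result of Luo and Song (Theorems 4.1 and 4.2 in the numbering of their manuscript) says that they do: as $N_b\to\infty$, the estimator is consistent and has the same normal limit as the oracle maximum likelihood estimator (MLE). Their Theorem 4.3 adds that the two estimators differ by $O_p(1/N_b)$.

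The difficulty is a circularity. Each error depends on a weighted sum of all the squared errors so far. Existing arguments handle this by carrying a stochastic expansion or a rate of convergence from one batch to the next. We instead bound the sum of squares in a single step, using Hardy's inequality to absorb its dependence on itself. The outcome is governed by

$$\Lambda_b=\sum_{j=1}^b\frac{n_j}{N_j}\le\min\{b,\ 1+\log(N_b/n_1)\},\tag{1}$$

where the logarithmic bound follows from $n_j/N_j\le\log(N_j/N_{j-1})$ for $j\ge2$.

This paper gives (i) a short proof in the regime of the original proof, $n_1\to\infty$, with $b$ and all later batch sizes arbitrary; (ii) an extension to a first batch of bounded size; and (iii) the rate $\Lambda_b/N_b$ for the distance to the oracle MLE, with an example that attains it. The whole of (i) consists of Lemma 3.1 and Sections A.1–A.3.

Section 2 reviews earlier arguments and Section 3 derives the basic inequality. Section 4 states the theorems, Section 5 treats three standard models, and Section 6 discusses scope. The remaining proofs are in the appendix.

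## 2. Existing Methods

### 2.1. Induction over Batches

Luo and Song (2020) pass $o_p$ and $O_p$ statements from batch $b-1$ to batch $b$, starting from the classical theory of the MLE as $n_1\to\infty$. The implied constants are not tracked, so the conclusion is established for each fixed $b$ only. Leung et al. (2025) note that $n_1\to\infty$ is implicit in that work. They study an explicitly updated moment estimator for finite $b$, and prove its consistency for $b\to\infty$ under global stability conditions.

Gao et al. (2026) obtain error bounds with constants free of $b$ for a penalized high-dimensional variant. They proceed batch by batch, assume sub-Gaussian covariates and a lower bound on every batch size, and sum failure probabilities over batches. A logarithmic factor of the form (1) already appears in their scaling condition.

### 2.2. Stochastic Newton Algorithms

Bercu et al. (2020) and Boyer and Godichon-Baggioni (2023) analyze explicit Newton-type recursions by martingale methods. They control the eigenvalues of the accumulated Hessian by truncation or by assumption. Lee et al. (2026) dispense with truncation by combining a warm start, an induction and an exit time analysis. These recursions are related to the implicit update studied here, but differ from it.

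### 2.3. Ideas Borrowed in This Paper

The representation by a sum of tangents is known. It underlies the cumulatively updated estimator of Schifano et al. (2016), and it is explicit in Leung et al. (2025, Section 3.1) and Gao et al. (2026, Section 2). Locating a root by inspecting a small sphere is classical; see Fahrmeir and Kaufmann (1985). The weighted Hardy inequality is in Hardy et al. (1952, Chapter IX), and we reproduce the telescoping proof that goes back to Elliott (1926). Section A.4 groups small steps as is customary in stochastic approximation (Kushner and Yin, 2003). Section A.5 uses a quadratic potential familiar from Lai and Wei (1982) and Hazan et al. (2007).

We are not aware of an earlier use of Hardy's inequality for this problem, or of an earlier counterexample to the rate $1/N_b$.

## 3. Renewable Estimation

### 3.1. Method

We work in the setting of Luo and Song (2020, Section 4.1). The pairs $(y_i,x_i)$, $i\ge1$, are i.i.d. from an exponential dispersion model with canonical link, mean $\mu_i(\beta)=g(x_i^T\beta)$ and variance $\phi\,v(\mu_i)>0$. The true values are $\beta_0$ and $\phi_0$, and $\beta_0$ is an interior point of a convex set $\Theta\subset\mathbb R^p$. The unit score and negative Hessian are

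$$u_i(\beta)=x_i\{y_i-\mu_i(\beta)\},\qquad h_i(\beta)=-\nabla u_i(\beta)=v\{\mu_i(\beta)\}x_ix_i^T.$$

A *batching* is a finite list $(n_1,\dots,n_b)$ of positive integers, and $D_j=\{N_{j-1}+1,\dots,N_j\}$ with $N_0=0$. Let $U_j$ and $J_j$ be the sums of $u_i$ and $h_i$ over $D_j$. Starting from $\tilde J_0=0$ and an irrelevant value $\tilde\beta_0$, the renewable estimator is defined by

$$\tilde J_{j-1}(\tilde\beta_j-\tilde\beta_{j-1})=U_j(\tilde\beta_j),\qquad \tilde J_j=\tilde J_{j-1}+J_j(\tilde\beta_j).\tag{2}$$

We say that it *exists* if the first equation has a unique root in $\Theta$ for each $j\le b$. The oracle MLE $\hat\beta_b^\star$ is the renewable estimator for a single batch of size $N_b$.

### 3.2. The Basic Inequality

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the operator norm.

**Lemma 3.1.** *Suppose that the estimator exists and that each $J_j$ is Lipschitz on $\Theta$ with constant $M_j$. For $0\le a\le b$ and $\beta\in\Theta$,*

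$$\Big\|\tilde J_b(\tilde\beta_b-\beta)-\tilde J_a(\tilde\beta_a-\beta)-\sum_{j=a+1}^bU_j(\beta)\Big\|\le\frac12\sum_{j=a+1}^bM_j\|\tilde\beta_j-\beta\|^2.\tag{3}$$

*Proof.* By (2),

$$\tilde J_j(\tilde\beta_j-\beta)-\tilde J_{j-1}(\tilde\beta_{j-1}-\beta)=U_j(\tilde\beta_j)-J_j(\tilde\beta_j)(\beta-\tilde\beta_j).\tag{4}$$

The right side is the tangent to $U_j$ at $\tilde\beta_j$. It differs from $U_j(\beta)$ by at most $M_j\|\tilde\beta_j-\beta\|^2/2$. Sum over $j$. ∎

We use the lemma with $a=0$, for which the second term on the left vanishes, everywhere except in Section A.4.

## 4. Large Sample Properties and Incremental Inference

### 4.1. Large Sample Properties

Two regularity conditions are in force.

**(A1)** The matrix $H=\mathbb E\,h_1(\beta_0)$ is finite and positive-definite.

**(A2)** $\|h_i(\beta)-h_i(\beta')\|\le m_i\|\beta-\beta'\|$ on $\Theta$, where $m_i=m(y_i,x_i)$ has finite mean.

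We may assume $m_i\ge1$, and we take $M_j=\sum_{i\in D_j}m_i$. The vectors $u_i(\beta_0)$ have mean zero and covariance $\phi_0H$. Put $S_j=\sum_{i\le N_j}u_i(\beta_0)$, and let $\Sigma_0=\phi_0H^{-1}$ be the inverse Fisher information.

**Remark 1.** For i.i.d. data with finite Fisher information, (A1) is conditions (C1) and (C2) of Luo and Song. Condition (A2) is their (C3), written per observation. Their displays (a.5) and (a.6) use it in this way, with a Lipschitz constant of order $n_j$ for batch $j$.

Limits are taken along an arbitrary deterministic sequence of batchings with $N_b\to\infty$, in either of two scenarios.

**(S1)** $n_1\to\infty$.

**(S2)** $\Theta$ is closed and, almost surely, the set of estimates produced by all batchings is bounded.

**Remark 2.** Scenario (S1) is the one used in the original proof; see step (i) of its Section A.4. It places no restriction on $b$, on $n_2,\dots,n_b$, or on the size of $\Theta$. Some proviso about the first batch is unavoidable. In a logistic model with an intercept and fixed $n_1$, all responses in $D_1$ are equal with positive probability, and then the recursion cannot start. Scenario (S2) restricts no batch size. It is automatic for compact $\Theta$, the case singled out in Remark 1 of Luo and Song. Section 5 verifies it for the linear and logistic models on $\mathbb R^p$.

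**Theorem 4.1.** *Assume (A1) and (A2). Almost surely, for every $\epsilon>0$ there is a finite $n_0$ with the following properties.*

*(a) For every batching with $n_1\ge n_0$, the estimator exists and $\max_{1\le j\le b}\|\tilde\beta_j-\beta_0\|<\epsilon$.*

*(b) Under (S2), $\|\tilde\beta_b-\beta_0\|<\epsilon$ for every batching with $N_b\ge n_0$ for which the estimator exists.*

Let $E$ be the event that the estimator exists. By part (a), $P(E)\to1$ under (S1). A convergence or order statement "on $E$" refers to the error term multiplied by the indicator of $E$.

**Theorem 4.2.** *Assume (A1), (A2), and either (S1) or (S2). On $E$,*

$$\tilde J_b/N_b\xrightarrow{p}H,\qquad \tilde J_b(\tilde\beta_b-\beta_0)=S_b+O_p(\Lambda_b).\tag{5}$$

*Hence, under (S1), or under (S2) with $P(E)\to1$,*

$$\sqrt{N_b}\,(\tilde\beta_b-\beta_0)\xrightarrow{d}\mathcal N(0,\Sigma_0).\tag{6}$$

**Remark 3.** Consider one fixed stream $n_1,n_2,\dots$ under (S2), with $b\to\infty$. If the event that all updates exist has positive probability, then (6) holds conditionally on it. This follows from (5), because the central limit theorem for i.i.d. sums remains valid given any fixed event of positive probability (Rényi, 1958).

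**Theorem 4.3.** *Assume (A1), (A2), and either (S1) or (S2). On $E$,*

$$\|\tilde\beta_b-\hat\beta_b^\star\|=O_p(\Lambda_b/N_b).$$

*This is $O_p(1/N_b)$ if $b$ or $N_b/n_1$ is bounded, and it is always $O_p(N_b^{-1}\log N_b)$.*

Luo and Song state the rate $1/N_b$ without qualification. The last step of their proof sums terms of order $n_j/(N_bN_j)$ and drops the resulting factor $\Lambda_b$. Example 3 shows that this factor is needed.

### 4.2. Incremental Inference

Let $\tilde\phi_b$ be any consistent estimator of $\phi_0$, with $\tilde\phi_b=1$ in the logistic and Poisson models. By (5), $N_b\tilde\phi_b\tilde J_b^{-1}\to\Sigma_0$ in probability on $E$. Thus, whenever (6) holds, the Wald statistic for $k$ coefficients computed from $\tilde\beta_b$ and $\tilde\phi_b\tilde J_b^{-1}$ has the null limit $\chi_k^2$.

## 5. Examples

**Example 1** (Linear model). Let $\Theta=\mathbb R^p$. Each tangent in (4) is exact, so $\tilde\beta_b=\hat\beta_b^\star$. This estimate depends on the batching only through $N_b$, and it converges by Theorem 4.1(a). Hence (S2) holds.

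**Example 2** (Logistic model). Let $\Theta=\mathbb R^p$, let $\mathbb E\,x_1x_1^T$ be positive-definite, and let $\mathbb E\|x_1\|^3<\infty$. Then (A1) holds, and (A2) holds with $m_i=1+\|x_i\|^3$. Section A.5 shows that (S2) holds, and that the estimator exists whenever the first batch has a unique MLE. The theorems therefore apply with a fixed first batch followed by single observations, without truncation or projection.

**Example 3** (Poisson log-linear model). Take $x_i\equiv1$, $\beta_0=0$, $\Theta=[-1,1]$ and $n_j=2^{b+j}$ for $1\le j\le b$, and let $b\to\infty$. The conditions of Luo and Song hold, as do (A1), (A2) and (S1). Every batch size diverges, and both $\Lambda_b$ and $\log N_b$ are of exact order $b$. Section A.6 shows that, for some $c>0$,

$$P\big(\tilde\beta_b-\hat\beta_b^\star\ge cN_b^{-1}\log N_b\big)\to1.\tag{7}$$

So the rate $1/N_b$ fails, and the rate in Theorem 4.3 is attained.

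## 6. Concluding Remarks

All three theorems come from inequality (3). Taking $\beta$ on a small sphere gives consistency, $\beta=\beta_0$ gives normality, and $\beta=\hat\beta_b^\star$ gives equivalence with the MLE. Taking $\beta=\tilde\beta_b$ removes the need for a large first batch. No martingale theorem, concentration inequality or stopping time is needed. The only induction is deterministic and carries no rate.

Under (S1), the canonical link serves only to make roots unique in all of $\Theta$. For another link, let $u_i$ be the corresponding score and impose (A1) and (A2) on $h_i=-\nabla u_i$. Sections A.1–A.3 then apply to the roots constructed near $\beta_0$.

One case beyond the original proof is left open. If $n_1$ is bounded, $\Theta$ is not compact, and the model is not covered by Example 1 or 2, then (S2) is a hypothesis that we have not verified.

## Appendix

Put $\lambda=\lambda_{\min}(H)/3$ and $L=\sup_n n^{-1}\sum_{i\le n}m_i$. By the strong law, almost surely

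$$L<\infty,\qquad \frac1n\sum_{i\le n}u_i(\beta_0)\to0,\qquad\frac1n\sum_{i\le n}h_i(\beta_0)\to H.\tag{a.1}$$

We work on this event, which does not depend on the batching. Note that $W_j:=M_1+\dots+M_j\le LN_j$.

### A.1. Proof of Consistency

We prove Theorem 4.1(a). Shrink $\epsilon$ so that $3L\epsilon\le\lambda$ and the closed ball $B$ of radius $\epsilon$ about $\beta_0$ lies in $\Theta$. Choose $n_0$ so that, for all $n\ge n_0$,

$$\Big\|\sum_{i\le n}u_i(\beta_0)\Big\|\le\lambda\epsilon n,\qquad\sum_{i\le n}h_i(\beta_0)\succeq2\lambda nI.$$

Let $n_1\ge n_0$, and suppose that $\tilde\beta_1,\dots,\tilde\beta_{b-1}$ exist and lie in $B$. This is vacuous for $b=1$. We seek a root of

$$G(\beta)=\tilde J_{b-1}(\tilde\beta_{b-1}-\beta)+U_b(\beta).$$

Let $\|\beta-\beta_0\|=\epsilon$. By (3) for the first $b-1$ batches, $G(\beta)$ is within $2LN_b\epsilon^2$ of $\sum_{j\le b}U_j(\beta)$. By Taylor's formula, that sum is within $LN_b\epsilon^2/2$ of $S_b-\sum_{j\le b}J_j(\beta_0)(\beta-\beta_0)$. Therefore

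$$(\beta-\beta_0)^TG(\beta)\le N_b\epsilon^2\big(\lambda-2\lambda+\tfrac52L\epsilon\big)<0.$$

Now $G$ is the gradient of a function, and by the last display the maximum of that function over $B$ is not on the boundary. So $G$ has a root in the interior of $B$.

At every point of $\Theta$, the matrix $-\nabla G$ is a combination of the $x_ix_i^T$, $i\le N_b$, with positive coefficients. These $x_i$ span $\mathbb R^p$, so $-\nabla G$ is positive-definite and the root is unique. Induction on $b$ completes the proof. ∎

### A.2. Proof of Asymptotic Normality

**Hardy's inequality.** *For weights $M_j>0$ with partial sums $W_j$, and real numbers $r_j$, let $\bar r_j=W_j^{-1}\sum_{k\le j}M_kr_k$. Then*

$$\sum_{j\le b}M_j\bar r_j^2\le4\sum_{j\le b}M_jr_j^2.\tag{a.2}$$

To see this, set $W_0=\bar r_0=0$. From $M_jr_j=W_j\bar r_j-W_{j-1}\bar r_{j-1}$ and $2\bar r_j\bar r_{j-1}\le\bar r_j^2+\bar r_{j-1}^2$ we get

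$$2M_jr_j\bar r_j-M_j\bar r_j^2\ge W_j\bar r_j^2-W_{j-1}\bar r_{j-1}^2.$$

Summing gives $\sum M_j\bar r_j^2\le2\sum M_jr_j\bar r_j$, and the Cauchy–Schwarz inequality yields (a.2).

**Proof of Theorem 4.2.** Work on $E$. Put $r_j=\|\tilde\beta_j-\beta_0\|$ and $T_j=\sum_{k\le j}M_kr_k^2$. Inequality (3) at $\beta=\beta_0$ reads

$$\|\tilde J_j(\tilde\beta_j-\beta_0)-S_j\|\le T_j/2.\tag{a.3}$$

*(i) The accumulated Hessian.* By Theorem 4.1, for each $\epsilon>0$ there is a finite $A$ such that, for all sufficiently late batchings in the sequence,

$$\sum_{k:\,r_k>\epsilon}M_k(r_k+r_k^2)\le A.$$

Indeed, under (S1) the sum is empty. Under (S2) the $r_k$ are bounded, and only batches within the first $n_0$ observations contribute. Consequently, for all $j\le b$,

$$\Big\|\tilde J_j-\sum_{k\le j}J_k(\beta_0)\Big\|\le\sum_{k\le j}M_kr_k\le A+\epsilon LN_j,\qquad T_j\le A+\epsilon LN_j\bar r_j.\tag{a.4}$$

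Since $\epsilon$ is arbitrary, (a.1) gives $\tilde J_b/N_b\to H$.

*(ii) Absorption.* Fix $\epsilon=\lambda/(4L)$. By (a.1) and (a.4), $\tilde J_j\succeq\lambda N_jI$ once $N_j$ exceeds a threshold that does not depend on the batching. For such $j$, (a.3) and (a.4) give

$$\lambda r_j\le\frac{\|S_j\|+A}{N_j}+\frac\lambda4\,\bar r_j.$$

Below the threshold $N_jr_j$ is bounded, so after enlarging $A$ this holds for every $j\le b$. Take $\ell_2$-norms with weights $M_j$. By (a.2), the last term contributes at most $\lambda T_b^{1/2}/2$, which is half the norm of the left side. Hence

$$T_b\le\frac4{\lambda^2}\sum_{j\le b}M_j\frac{(\|S_j\|+A)^2}{N_j^2}.\tag{a.5}$$

*(iii) One expectation.* Write $u_i=u_i(\beta_0)$. The strong law for $\|u_i\|^2$ gives $\sup_i\|u_i\|^2/i<\infty$ almost surely. Using $\|S_j\|\le\|S_j-u_i\|+\|u_i\|$ for $i\in D_j$ in (a.5), we find that $T_b=O(Q_b)$ almost surely, where

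$$Q_b=\sum_{j\le b}\sum_{i\in D_j}m_i\frac{\|S_j-u_i\|^2+N_j}{N_j^2}.$$

Since $m_i$ is independent of $S_j-u_i$, we have $\mathbb EQ_b\le\mathbb E(m_1)\{\mathbb E\|u_1\|^2+1\}\Lambda_b$. By Markov's inequality,

$$T_b=O_p(\Lambda_b).\tag{a.6}$$

With (a.3), this proves (5). Since $\Lambda_b=o(\sqrt{N_b})$ by (1), the central limit theorem for $S_b$ and Slutsky's lemma give (6). ∎

### A.3. Proof of Asymptotic Equivalency

Apply Theorems 4.1(a) and 4.2 to a single batch. They show that $\hat\beta_b^\star$ exists with probability tending to one, and that $N_b\|\hat\beta_b^\star-\beta_0\|^2=O_p(1)$. The full score vanishes at $\hat\beta_b^\star$, so (3) and (a.6) give

$$\|\tilde J_b(\tilde\beta_b-\hat\beta_b^\star)\|\le\frac12\sum_{j\le b}M_j\|\tilde\beta_j-\hat\beta_b^\star\|^2\le T_b+LN_b\|\hat\beta_b^\star-\beta_0\|^2=O_p(\Lambda_b).$$

Theorem 4.3 follows because $\tilde J_b/N_b\to H$. ∎

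All claims under (S1) are now proved. The remaining sections supply Theorem 4.1(b) and the examples.

### A.4. Proof of Consistency with a Small First Batch

Under (S2), all estimates lie in $K=\{\beta\in\Theta:\|\beta-\beta_0\|\le R\}$ for some integer $R$. There are countably many choices of $R$, so we may treat the compact convex set $K$ as fixed.

By (A1) and (A2), $\sup_K\|u_i\|$ and $\sup_K\|h_i\|$ are integrable. Averages of i.i.d. continuous functions on a compact set with an integrable supremum converge uniformly, almost surely (Jennrich, 1969). Thus $n^{-1}\sum_{i\le n}u_i\to\psi:=\mathbb Eu_1$ uniformly on $K$.

On $K$ we also have $h_i(\beta)\succeq\{\min_Kv(\mu_i)\}x_ix_i^T$, and this lower bound has a positive-definite mean. By the strong law there are constants $0<c\le C$ such that, for every batching,

$$cN_jI\preceq\tilde J_j\preceq CN_jI\quad\text{once }N_j\text{ is large}.\tag{a.7}$$

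Let $F(\beta)$ be $\phi_0$ times the expected log-likelihood ratio of $\beta_0$ to $\beta$. It is continuous on $K$, zero at $\beta_0$, and positive elsewhere by (A1). Concavity of the log-likelihood gives

$$F(\beta')\ge F(\beta)+\psi(\beta)^T(\beta-\beta').\tag{a.8}$$

Let $F^*$ be the upper limit of $F(\tilde\beta_b)$ as $N_b\to\infty$, over all batchings for which the estimator exists. It suffices to show that $F^*=0$. Suppose not, and choose batchings with $N_b\to\infty$, $\tilde\beta_b\to\beta^*$ and $F(\beta^*)=F^*$. Taking $\beta'=\beta_0$ in (a.8) shows that $w:=\psi(\beta^*)\ne0$. We shall find earlier estimates at which $F$ exceeds $F^*$ by a fixed amount.

Fix $\eta\in(0,1/2)$. Let $a\ge0$ be the last index with $N_a\le(1-\eta)N_b$, and put $n=N_b-N_a\ge\eta N_b$. Batches $a+2,\dots,b$ contain only indices above $(1-\eta)N_b$. So (2), (a.7) and the strong law give, eventually,

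$$\max_{a<j\le b}\|\tilde\beta_j-\tilde\beta_b\|\le\frac2{cN_b}\sum_{(1-\eta)N_b<i\le N_b}\sup_K\|u_i\|\le C_1\eta.$$

Since $n\ge\eta N_b$, the laws of large numbers also hold for averages over $N_a<i\le N_b$. Inequality (3) at $\beta=\tilde\beta_b$ therefore gives, eventually,

$$\tilde J_a(\tilde\beta_b-\tilde\beta_a)=n(w+\zeta),\qquad\|\zeta\|\le C_2\eta^2.\tag{a.9}$$

Here $C_1$ and $C_2$ do not depend on $\eta$. Choose $\eta$ so that $C_2\eta^2\le c\|w\|/(2C)$.

The right side of the equation in (a.9) then diverges in norm. The left side has norm at most $2R\sum_{i\le N_a}\sup_K\|h_i\|$, so $N_a\to\infty$. Using (a.7)–(a.9) and $n/N_a\ge\eta$,

$$F(\tilde\beta_a)\ge F^*+n\,w^T\tilde J_a^{-1}(w+\zeta)+o(1)\ge F^*+\frac{\eta\|w\|^2}{2C}+o(1).$$

The first $a$ batches themselves form a batching, and $N_a\to\infty$. This contradicts the definition of $F^*$. ∎

### A.5. Boundedness in the Logistic Model

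If the first batch has a unique MLE, its covariates span $\mathbb R^p$, so $\tilde J_1\succeq\gamma I$ for some $\gamma>0$. Every later update maximizes a strongly concave function on $\mathbb R^p$, and therefore exists.

By Theorem 4.1(a), only finitely many values of $n_1$ need to be considered for (S2). Fix one of them. It suffices to treat large $N_b$, since only finitely many batchings remain.

Let $f_i(\beta)=\log[1+\exp\{(1-2y_i)x_i^T\beta\}]\ge0$ be the negative log-likelihood. Put $V_j=\tilde\beta_j^T\tilde J_j\tilde\beta_j$ and $\Delta_j=\tilde\beta_j-\tilde\beta_{j-1}$. By (2),

$$V_j-V_{j-1}+\Delta_j^T\tilde J_{j-1}\Delta_j=2\tilde\beta_j^TU_j(\tilde\beta_j)+\tilde\beta_j^TJ_j(\tilde\beta_j)\tilde\beta_j.$$

Convexity gives $\beta^Tu_i(\beta)\le\log2-f_i(\beta)$. Also $\beta^Th_i(\beta)\beta\le\sup_tt^2e^{-|t|}=4/e^2$, and $2\log2+4/e^2<2$. Summing, for large $N_b$,

$$V_b+\sum_{j=2}^b\Big\{\gamma\|\Delta_j\|^2+2\sum_{i\in D_j}f_i(\tilde\beta_j)\Big\}\le V_1+2N_b\le3N_b.\tag{a.10}$$

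It remains to show that $\lambda_{\min}(\tilde J_b)$ is at least a constant times $N_b$, for then $V_b\le3N_b$ bounds $\tilde\beta_b$.

Divide the observations after $D_1$ into consecutive groups of $2p$. Call a group *good* if, within it,

$$\max\|x_i\|\le1/\delta,\qquad\sum x_ix_i^T\succeq\delta I,\qquad\sum f_i(\beta)\ge\delta\|\beta\|\ \text{ for all }\beta.$$

This has positive probability for small $\delta>0$. Indeed, take $p$ linearly independent points in the support of $x_1$, require one success and one failure close to each, and use $f_i(\beta)\ge\max\{0,(1-2y_i)x_i^T\beta\}$. By the strong law there is $\rho>0$ such that, for large $N_b$, the first $N_b$ observations contain at least $2\rho N_b$ good groups.

In (a.10), charge $2f_i(\tilde\beta_j)$ to observation $i$, and $\gamma\|\Delta_j\|^2$ to the first observation of $D_j$. At least $\rho N_b$ good groups are charged at most $3/\rho$. The estimates from the batches meeting such a group differ by at most $d=2p\{3/(\rho\gamma)\}^{1/2}$. Each $f_i$ in the group is $\delta^{-1}$-Lipschitz, so each of these estimates satisfies

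$$\delta\|\tilde\beta_j\|\le\sum_{i\text{ in the group}}f_i(\tilde\beta_j)\le3/\rho+2pd/\delta.$$

The linear predictors used in the group are thus bounded. The group therefore contributes at least $c'I$ to $\tilde J_b$, with $c'>0$ independent of the group and of the batching. Hence $\tilde J_b\succeq c'\rho N_bI$. ∎

### A.6. Sharpness of the Rate

In Example 3, $U_j(\beta)=\sum_{i\in D_j}y_i-n_je^\beta$. Both estimators exist in $[-1,1]$ with probability tending to one. Sum (4) at $\beta=\hat\beta_b^\star$ and subtract the full score, which is zero. Since $e^\beta\ge1/e$ on $\Theta$,

$$\begin{aligned}\tilde J_b(\tilde\beta_b-\hat\beta_b^\star)&=\sum_jn_j\big\{e^{\hat\beta_b^\star}-e^{\tilde\beta_j}-e^{\tilde\beta_j}(\hat\beta_b^\star-\tilde\beta_j)\big\}\\&\ge\frac1{2e}\sum_jn_j(\tilde\beta_j-\hat\beta_b^\star)^2\ \ge\ \frac1{4e}\sum_jn_j\tilde\beta_j^2-\frac{N_b(\hat\beta_b^\star)^2}{2e}.\end{aligned}\tag{a.11}$$

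The last term is $O_p(1)$.

Set $\tilde\beta_0=0$. By (2), $U_j(0)=\tilde J_{j-1}(\tilde\beta_j-\tilde\beta_{j-1})+n_j(e^{\tilde\beta_j}-1)$. Since $\tilde J_{j-1}\le eN_{j-1}\le en_j$, we get $|U_j(0)|\le en_j(2|\tilde\beta_j|+|\tilde\beta_{j-1}|)$. The batch sizes double, so

$$\sum_j\frac{U_j(0)^2}{n_j}\le12e^2\sum_jn_j\tilde\beta_j^2.$$

The $b$ terms on the left are independent, with mean $1$ and variance $2+1/n_j\le3$. By Chebyshev's inequality their sum exceeds $b/2$ with probability tending to one. Together with (a.11), $\tilde J_b\le eN_b$ and $\log N_b\le(2b+1)\log2$, this proves (7). ∎
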